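# The cost of stability in global passive approximation of one-parameter systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much of the root-exponential accuracy of global passive approximation survives when the system depends rationally on one parameter. We consider stable families with positive definite dissipation at infinity and at least one non-passive member. We ask for the least degree of a stable passive model, rational in frequency and parameter, whose dissipation is within $\alpha$ of the point-wise nearest positive semidefinite matrix. It is shown that degree $O(\log^4(1/\alpha))$ always suffices, and that this is sharp whenever the family is passive on a subinterval. If instead the imaginary eigenvalues of the Hamiltonian matrix remain simple, the degree is of order $\log^2(1/\alpha)$ or $\log^3(1/\alpha)$, according as the monic polynomial formed from the band edges is or is not rational in the parameter. The same exponents govern near-optimal passivation in the $H_2$ norm.

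*Keywords:* Passivity, parameterized macromodels, rational approximation, lower bounds

## 1. INTRODUCTION

Passivity enforcement turns a non-passive transfer function $H(s)$ into a nearby passive one. In the global approach of Knockaert [1], a rational approximation of the ramp function $\max(0,x)$ is applied to $H(s)+H(-s)^T$, after which a stable anti-stable projection is performed. Accuracy $\alpha$ is reached with $O(\log^2(1/\alpha))$ poles. This is the root-exponential rate which Newman [2], Gonchar [3] and Stahl [4] established for functions such as $|x|$.

Models used in design often depend on a parameter $\theta$ and must be passive for all its values. Existing techniques interpolate between passive models [5], or perturb the numerator of a multivariate model [6, 7]. We know of no lower bound on the degree of such a model beyond the root-exponential one obtained by freezing $\theta$. There is also reason to expect that bound to be attained. The first step of [1] has degree $O(\log^2(1/\alpha))$ in both variables. Moreover, Boullé, Herremans and Huybrechs [8], who impose no stability constraint, prove root-exponential bivariate convergence for singularities along a straight edge and give constructions for algebraic curves. Only the projection step of [1] fails to be rational in $\theta$.

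In this paper we show that stability has an unavoidable cost, whatever method is used. We consider stable one-parameter rational families with positive definite dissipation at infinity. If such a family is passive on a subinterval but not everywhere, the least degree is of exact order $\log^4(1/\alpha)$. The exponent $\sqrt n$ in the error at degree $n$ is thus replaced by $n^{1/4}$. This already happens for $H=1-\theta/(s+1)$. For non-passive families whose Hamiltonian matrix has only simple imaginary eigenvalues, we show that the order is $\log^2(1/\alpha)$ or $\log^3(1/\alpha)$, and we give the criterion.

The lower bounds rest on the following idea. Accuracy forces many poles to follow each edge of a violation band. A denominator of low degree must then also follow the algebraic conjugates of that edge, and these may lie in the unstable halfplane. The argument is in the spirit of Liouville's inequality, and it uses Newman's averaging over scales [2] twice. Two algorithms provide the matching upper bounds, and three examples illustrate the result.

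## 2. PASSIVITY AND BAND EDGES

Notation: $X^T$ and $X^H$ are the transpose and Hermitian transpose, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We put $L=\log(1/\alpha)$ and always take $\alpha>0$ sufficiently small. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the family, but not on $\alpha$ or $\theta$.

Let $\Theta$ be a compact interval of positive length, and consider the $p\times p$ family
$$H(s,\theta)=C(\theta)(sI_N-A(\theta))^{-1}B(\theta)+D(\theta).$$
The following **standing assumptions** hold throughout.

- The entries of $A,B,C,D$ are real rational functions without poles on $\Theta$.
- For all $\theta\in\Theta$, the matrix $A$ is Hurwitz stable and $D+D^T>0$.
- At least one member of the family is non-passive.

We write $s=iz$, so that stable poles lie in the upper $z$-halfplane. Real values of $z$ are denoted $\omega$. The dissipation is
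$$R(z,\theta)=H(iz,\theta)+H(-iz,\theta)^T,$$
and passivity means that $R(\omega,\theta)\ge0$ for all $\omega$. Replacing the negative eigenvalues of $R(\omega,\theta)$ by zero gives $R_+(\omega,\theta)$, a nearest positive semidefinite matrix in both norms [1].

A *model* is a quotient $G=M(s,\theta)/q(s,\theta)$ of a real matrix polynomial and a real scalar polynomial such that, for each $\theta\in\Theta$, $G$ is proper and $q\neq0$ for $\Re s\ge0$. Its *degree* is the largest total degree of $q$ and the entries of $M$. Its *order* is the degree of $q$ in $s$. Its dissipation is denoted $S$. We define $n(\alpha)$ as the least degree of a model which is passive for all $\theta\in\Theta$ and meets the criterion of [1],
$$\|S(\omega,\theta)-R_+(\omega,\theta)\|_2\le\alpha\qquad\forall\,\omega\in\mathbb R,\ \theta\in\Theta. \tag{1}$$

The inverse of $H(s)+H(-s)^T-\delta I$ has the state matrix [9]
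$$\mathsf N_\delta=\begin{bmatrix}A&0\\0&-A^T\end{bmatrix}+\begin{bmatrix}B\\-C^T\end{bmatrix}(\delta I-D-D^T)^{-1}\begin{bmatrix}C&B^T\end{bmatrix}.$$
For $t\ge0$ put $e_t(z,\theta)=\det(zI+i\mathsf N_{it})$, which is monic of degree $2N$ in $z$. Then
$$(R-itI)^{-1}=\frac{P_t}{e_t},\qquad e_t(\omega,\theta)=|\det(i\omega I-A)|^2\,\frac{\det(R(\omega,\theta)-itI)}{\det(D+D^T-itI)}, \tag{2}$$
where $P_t$ is a matrix polynomial of degree at most $2N$ in $z$. The coefficients of $e_t$ and $P_t$ are rational in $\theta$, of bounded degree. Since $D+D^T>0$, they are bounded on a fixed complex neighbourhood of $\Theta$, uniformly in $t$.

A *band edge* is a real frequency on whose two sides $R$ has different numbers of positive eigenvalues. Every non-passive member has band edges. By (2), every band edge is a root of the real polynomial $e_0$, and every simple real root of $e_0$ is a band edge. We distinguish two kinds of families.

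The family is *regular* if all real roots of $e_0$, i.e., all imaginary eigenvalues of the Hamiltonian matrix $\mathsf N_0$, are simple for all $\theta\in\Theta$. The band edges are then analytic functions $\omega_1(\theta)<\dots<\omega_\ell(\theta)$, and we define the *edge polynomial*
$$\chi(z,\theta)=\prod_{j=1}^{\ell}(z-\omega_j(\theta)).$$

The family is *branching* if there are an interior point $\theta_0$ of $\Theta$, a sign $\sigma$, an integer $k\ge2$ and a convergent series $w(x)=\sum a_jx^j$, not a series in $x^k$, such that
$$w(x)\ \text{ is a band edge at }\ \theta=\theta_0+\sigma x^k\quad\text{for all small }x>0. \tag{3}$$
For instance, a real double root of $e_0$ at an interior $\theta_0$ with $\partial_\theta e_0\ne0$ gives (3) with $k=2$. This is the ordinary way in which a band appears or two bands merge. The next criterion needs no such nondegeneracy.

**Proposition 2.1.** *A family which is passive on a subinterval of positive length is branching.*

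*Proof.* The passive parameter values form a closed semialgebraic set different from $\Theta$. Hence some interior point $\theta_0$ has passive members immediately on one side and non-passive members immediately on the other. On the latter side, close to $\theta_0$, the distinct roots of $e_0$ are Puiseux series which do not meet, and the inertia of $R$ between consecutive real roots is constant. One root $\omega(\theta)$ is therefore a band edge throughout. We must show that it is not analytic at $\theta_0$.

Suppose it is. The leading principal minors of $R$ are positive at infinity, so none vanishes identically. Near $(\omega(\theta_0),\theta_0)$ we can write them as
$$(z-\omega(\theta))^{k_j}u_j(z,\theta),$$
with $u_j$ analytic and $u_j(\omega(\theta),\theta)\neq0$ for $\theta\ne\theta_0$. By Jacobi's rule their signs determine the inertia, so some $k_j$ is odd. That minor then changes sign on the passive side as well, a contradiction. ∎

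Our main result is the following.

**Theorem 2.1.** *Under the standing assumptions, $L^2\lesssim n(\alpha)\lesssim L^4$. Moreover:*

1. *If the family is branching, then $n(\alpha)\asymp L^4$.*
2. *If it is regular and some coefficient of $\chi$ is not rational in $\theta$, then $n(\alpha)\asymp L^3$.*
3. *If it is regular and all coefficients of $\chi$ are rational in $\theta$, then $n(\alpha)\asymp L^2$.*

*The upper bounds are attained by models of order $O(L^2)$. The lower bounds hold for every model, passive or not, which satisfies the weaker condition*
$$\frac1\pi\int_{\mathbb R}\|S(\omega,\theta)-R_+(\omega,\theta)\|_2\,\frac{d\omega}{1+\omega^2}\le\alpha\qquad\forall\,\theta\in\Theta. \tag{4}$$

## 3. POLE CLUSTERING CONSIDERATIONS

Clustering of poles at a singularity is a familiar phenomenon [2, 3, 10]. We need a quantitative version which remains valid while band edges approach each other. It uses an inequality of Newman's type:
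$$\int_0^\infty\left|\log\left|\frac{x-a}{\eta x-a}\right|\right|\frac{dx}{x}\lesssim1\qquad(a\in\mathbb C,\ |\eta|=1). \tag{5}$$
To verify it, note that $a=0$ is trivial and otherwise scale to $|a|=1$. The logarithm is then $O(x)$ at zero and $O(1/x)$ at infinity, and its singularities are uniformly integrable.

From now on we put
$$\rho=\alpha^{1/(96N)}.$$

**Proposition 3.1.** *Let a model of degree at most $L^4$ satisfy (4). Let $\omega_0$ be a band edge at $\theta\in\Theta$, and suppose that all roots of $e_0(\cdot,\theta)$ different from $\omega_0$ are at distance at least $\rho$ from it. Then $q(iz,\theta)$ has $\gtrsim L^2$ roots in $|z-\omega_0|<\rho$, counted with multiplicity.*

*Proof.* Let $z_1,\dots,z_m$ be the roots of $q(iz,\theta)$ and put
$$\mathcal B(z)=\prod_{j=1}^m\frac{z-z_j}{z-\bar z_j},\qquad T=\frac{P_0}{(z+i)^{2N}},\qquad h=\frac{e_0}{(z+i)^{2N}}.$$
The functions $T$ and $h$ are $O(1)$ in the closed upper halfplane. Let $p_+\ne p_-$ be the numbers of positive eigenvalues of $R$ on $J_+=(\omega_0,\omega_0+\rho)$ and $J_-=(\omega_0-\rho,\omega_0)$. The functions
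$$F_\pm=\mathcal B\,\bigl(\operatorname{tr}(ST)-p_\pm h\bigr)$$
are bounded and analytic in the upper halfplane.

On the real axis $|\mathcal B|=1$ and $T=hR^{-1}$, while $\operatorname{tr}(R_+R^{-1})$ counts the positive eigenvalues of $R$. With $\varepsilon(\omega)=\|S-R_+\|_2$ we therefore have
$$|F_\pm|\lesssim\varepsilon\ \text{ on }J_\pm,\qquad |F_\pm|\lesssim1+\varepsilon\ \text{ on }\mathbb R.$$

Take $z=\omega_0+iy$ with $\rho^3\le y\le\rho^2$, and let $\mu$ be the Poisson measure of $z$. Then $\mu(J_\pm)\ge1/4$. Since $\omega_0=O(1)$, condition (4) gives
$$\int\varepsilon\,d\mu\lesssim\alpha/y\le\alpha^{1/2}.$$
Let $v_\pm$ equal $\alpha^{-1/2}|F_\pm|$ on $J_\pm$ and $|F_\pm|$ elsewhere, so that $\int v_\pm\,d\mu\lesssim1$. By subharmonicity and the concavity of the logarithm,
$$\log|F_\pm(z)|\le\int\log v_\pm\,d\mu-\frac L2\,\mu(J_\pm)\le O(1)-\frac L8.$$

Now $F_+-F_-=(p_--p_+)\mathcal Bh$. All roots of $e_0$ are at distance at least $y$ from $z$, whence $|h(z)|\gtrsim y^{2N}\ge\alpha^{1/16}$. It follows that $|\mathcal B(z)|\lesssim\alpha^{1/16}$. Putting $d_j=z_j-\omega_0$ and integrating over $y$, we obtain
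$$\sum_{j=1}^m\int_{\rho^3}^{\rho^2}\log\left|\frac{iy+d_j}{iy-d_j}\right|\frac{dy}{y}\gtrsim L^2.$$
By (5) each term is $O(1)$. If $|d_j|\ge\rho$, the logarithm is at most $4y/\rho$, so all such terms together contribute at most $4\rho L^4=o(1)$. The number of remaining terms is therefore $\gtrsim L^2$. ∎

Applied to one fixed non-passive member, Proposition 3.1 gives the general lower bound $L^2$ of Theorem 2.1, and hence the lower bound in case 3.

## 4. LOWER BOUNDS

We now compare the denominator along two arcs of the algebraic curve $e_0=0$.

**Proposition 4.1.** *Let $\mathcal X$ be a compact Riemann surface, and let $F\not\equiv0$ be meromorphic on $\mathcal X$ with at most $d$ poles, counted with multiplicity.*

*(a) For fixed analytic arcs $\gamma_1,\gamma_2:[a,b]\to\mathcal X$ with nonvanishing derivatives,*
$$\int_a^b\log\left|\frac{F(\gamma_1(x))}{F(\gamma_2(x))}\right|dx\lesssim d.$$

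*(b) In a fixed local coordinate $\zeta$ ranging over $|\zeta|<3r$, and for $|\eta|=1$,*
$$\int_{x_0}^r\log\left|\frac{F(x)}{F(\eta x)}\right|\frac{dx}{x}\lesssim d\qquad(0<x_0<r).$$

*The constants do not depend on $F$ or $x_0$.*

*Proof.* We use the Green function of $\mathcal X$ [11, Ch. II]. Suitably normalized, it is a function $g(\xi,\xi')$, smooth off the diagonal, such that $g-\log|\zeta(\xi)-\zeta(\xi')|$ is smooth in every chart and
$$\log|F(\xi)|=\text{const}+\sum_{\xi'}\operatorname{ord}_{\xi'}(F)\,g(\xi,\xi').$$
The constant cancels in both integrals, and $\sum|\operatorname{ord}_{\xi'}F|\le2d$. It thus suffices to bound the absolute values of the integrals, uniformly in $\xi'$, with $g(\cdot,\xi')$ in place of $\log|F|$.

For (a) this follows from the integrability of the logarithm. For (b), the function $g(\cdot,\xi')$ is uniformly Lipschitz on $|\zeta|\le r$, after subtraction of $\log|\zeta-\zeta(\xi')|$ in the case $|\zeta(\xi')|\le2r$. The logarithm contributes $O(1)$ by (5). The Lipschitz part differs by $O(x)$ at $x$ and $\eta x$, so it also contributes $O(1)$. ∎

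Let a model of degree $n$ satisfy (4). We may suppose that $n\le L^4$. Let $\mathcal X$ be the compact Riemann surface of an irreducible component of $e_0(z,\theta)=0$, so that $z$ and $\theta$ are meromorphic on $\mathcal X$. For a fixed meromorphic function $\beta$, chosen below, put
$$F_\varphi=\frac{q\bigl(i(z+\beta e^{i\varphi}),\theta\bigr)}{q(iz,\theta)},\qquad0\le\varphi\le2\pi.$$
At a point of $\mathcal X$ with $\theta\in\Theta$ and $\Im z\le0$ the denominator is nonzero, and Jensen's formula gives
$$\mathcal J:=\frac1{2\pi}\int_0^{2\pi}\log|F_\varphi|\,d\varphi=\sum_j\log^+\frac{|\beta|}{|z_j(\theta)-z|}. \tag{6}$$
Here the $z_j(\theta)$ are the roots of $q(i\,\cdot,\theta)$. We shall find two compact arcs over $\Theta$ with the following properties.

- On the first, $z$ is a band edge satisfying the hypothesis of Proposition 3.1, and $|\beta|\ge\rho^{1/2}$. Then $\gtrsim L^2$ terms in (6) are at least $\frac12\log(1/\rho)$, so that $\mathcal J\gtrsim L^3$.
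- On the second, $\Im z<-|\beta|$. Then stability gives $\mathcal J=0$.

The numerator and denominator of $F_\varphi$ are polynomials of degree at most $n$ in the fixed functions $z,\theta,\beta$, and neither vanishes on the second arc. Each therefore has $O(n)$ zeros and poles, so $F_\varphi$ has $O(n)$ poles, uniformly in $\varphi$. We can thus apply Proposition 4.1 and average over $\varphi$. The order of integration may be exchanged, since $\log|F_\varphi|$ is bounded above on the first arc and bounded on the second.

*Proof of the lower bound in case 2.* Choose a closed subinterval $\Theta'$ on which the distinct roots of $e_0$ are analytic and do not meet. Factor $e_0$ into monic irreducible polynomials over $\mathbb C(\theta)$.

If every factor containing a band edge had only real roots on $\Theta'$, the product of these factors would equal $\chi$ on $\Theta'$, and by analyticity on $\Theta$. This is excluded, so some factor has both a band edge and a non-real root. That factor shares a root function with its complex conjugate and hence has real coefficients. It therefore also has a root in the lower halfplane.

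Take for $\mathcal X$ the surface of this factor, for the two arcs the band edge and this last root over $\Theta'$, and for $\beta$ a small positive constant. Proposition 4.1(a) yields $L^3\lesssim n$. ∎

*Proof of the lower bound in case 1.* Take $k$ minimal in (3). Then
$$z=w(\zeta),\qquad\theta=\theta_0+\sigma\zeta^k$$
defines a local coordinate $\zeta$ on the surface $\mathcal X$ of a component of $e_0=0$. The coefficients $a_j$ of $w$ are real. At $\zeta=\eta x$, with $\eta=e^{\pm i\pi/k}$ and small $x>0$, we have
$$\theta=\theta_0-\sigma x^k\in\Theta,\qquad\Im z=\pm\sum_ja_j\sin(\pi j/k)\,x^j.$$
The series is not zero, because $w$ is not a series in $x^k$. Choose the sign so that $\Im z<0$ for small $x$.

The other roots of $e_0$ are Puiseux series different from $w$. Hence there are $r>0$ and an integer $K\ge1$ such that, for $0<x\le r$,

- $\Im w(\eta x)<-x^{kK}$;
- at $\theta=\theta_0+\sigma x^k$, all roots of $e_0$ different from $w(x)$ are at distance at least $x^{kK}$ from it.

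Take $\beta=(\theta-\theta_0)^K$ and define $x_0$ by $x_0^{kK}=\rho^{1/2}$. The arcs $\zeta=x$ and $\zeta=\eta x$, for $x_0\le x\le r$, have the required properties. Since $\log(r/x_0)\asymp L$, Proposition 4.1(b) yields
$$L^4\lesssim\int_{x_0}^r\bigl(\mathcal J(x)-\mathcal J(\eta x)\bigr)\frac{dx}x\lesssim n.$$
This completes the proof. ∎

## 5. TWO ALGORITHMS

We consider quotients of complex polynomials in $(z,\theta)$ which are proper in $z$, with a scalar denominator whose leading coefficient in $z$ has no zeros on $\Theta$. A matrix function $W=X+Y$ is called *split* if $X$ and $Y$ are such quotients and, for all $\theta\in\Theta$, the roots of their denominators lie in the open upper and lower halfplanes respectively. Its degree and order are the sums of those of $X$ and $Y$. Both are subadditive.

**Proposition 5.1.** *Let $W$ be split, of degree $n$ and order $m$, with $\|\frac12(W+W^H)-R_+\|_2\le\alpha$ on $\mathbb R\times\Theta$. Then there is a passive model of degree $O(n)$ and order $O(m)$ with $0\le S-R_+\le2\alpha I$.*

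*Proof.* Define $G_1(iz)=\frac12(X(z)+Y(\bar z)^H)$. This function is stable and has dissipation $\frac12(W+W^H)$. The function
$$G_2(s)=\tfrac12\bigl(G_1(s)+\overline{G_1(\bar s)}\bigr)$$
is a real model. It obeys the same error bound, because $R_+(\omega)=\overline{R_+(-\omega)}$. Now take $G=G_2+\frac\alpha2I$. ∎

It is thus enough to construct split functions with error $O(\alpha)$. We use two standard approximation devices, Propositions A.1 and A.2 of the Appendix.

### 5.1. Algorithm 1: degree $O(L^4)$ for every family

As in [1], we start from a partial fraction approximation of the ramp function. We have
$$\max(x,0)=\frac x2+\frac1\pi\int_0^\infty\frac{x^2}{x^2+t^2}\,dt,\qquad\frac{x^2}{x^2+t^2}=1+\Re\frac{it}{x-it}.$$
For bounded real $x$, restricting the integral to $[\alpha,1/\alpha]$ costs $O(\alpha)$. The integrand has modulus at most one for $|\arg t|<\pi/4$. Proposition A.1 therefore gives $O(L^2)$ nodes $t_l\in[\alpha,1/\alpha]$ and weights $b_l>0$, with $\sum b_l\le1/\alpha$, such that the Hermitian part of
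$$\frac R2+\frac1\pi\sum_lb_l\left(I+it_l\frac{P_{t_l}}{e_{t_l}}\right) \tag{7}$$
is within $O(\alpha)$ of $R_+$. The function (7) has degree only $O(L^2)$, but it need not be split. We repair it term by term.

Fix a node $t$. By (2),
$$|e_t(\omega,\theta)|\gtrsim\alpha^p(1+|\omega|)^{2N}. \tag{8}$$
The coefficients of $e_t$ are uniformly Lipschitz in $\theta$, so (8) persists for complex $\theta$ within $\alpha^{p+1}$ of $\Theta$. On that neighbourhood we have $e_t=uv$, where the monic polynomials $u$ and $v$ collect the roots in the upper and lower halfplanes and have analytic coefficients.

Let $\Sigma$ be the set of parameter values near $\Theta$ at which distinct root functions of $e_t$ meet. These are zeros of the discriminant of the square-free part of $e_t$, so there are $O(1)$ of them. On a disc centred in $\Theta$ which avoids $\Sigma$ and has radius at most a small fixed $r_0$, all roots are analytic and bounded. The coefficients of $u$ and $v$ therefore extend boundedly to every such disc.

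By Proposition A.2, we can approximate these coefficients within $\alpha^{p+2}$ by rational functions of degree $O(L^2)$. Call the resulting monic polynomials $\tilde u$ and $\tilde v$.

From (8) and the boundedness of the coefficients of $v$, we get $|u(\omega)|\gtrsim\alpha^p(1+|\omega|)^{\deg u}$, and similarly for $v$. Hence
$$\tilde u/u=1+O(\alpha^2),\qquad\tilde v/v=1+O(\alpha^2)\qquad\text{on }\mathbb R\times\Theta.$$
No root crosses the real axis along the segments from $u$ to $\tilde u$ and from $v$ to $\tilde v$. Thus $\tilde u$ and $\tilde v$ have their roots in the upper and lower halfplanes respectively.

The partial fraction decomposition of $P_t/(\tilde u\tilde v)$ with denominators $\tilde u$ and $\tilde v$ is obtained from a Sylvester system of size $2N$, which is nonsingular on $\Theta$. By Cramer's rule, $P_t/(\tilde u\tilde v)$ is split, of degree $O(L^2)$ and order $O(1)$.

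Now replace each $e_t$ in (7) by $\tilde u\tilde v$. Since $\|t(R-itI)^{-1}\|_2\le1$, the total change is $O(\alpha^2\sum b_l)=O(\alpha)$. The result is split, of degree $O(L^4)$ and order $O(L^2)$. This proves the general upper bound and completes case 1.

### 5.2. Algorithm 2: regular families

Here we first subtract the singular part of $R_+$ at each band edge. At $\omega_j(\theta)$, zero is a simple eigenvalue of $R$. Analytic perturbation theory gives, near the graph of $\omega_j$,
$$R_+=\Phi_j+\Lambda_j\,\mathbf 1_{\{\omega<\omega_j(\theta)\}}. \tag{9}$$
Here $\Phi_j$ and $\Lambda_j$ are analytic in a complex neighbourhood of the graph. Up to sign, $\Lambda_j$ is the crossing eigenvalue times its spectral projector, so it vanishes on the graph.

For small complex $t$, the monic polynomial $\chi-it\,\partial_z\chi$, familiar from the Hermite–Biehler theorem, has the roots
$$\xi_j(t,\theta)=\omega_j(\theta)+it+O(t^2),\qquad j=1,\dots,\ell.$$
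Fix a small $\tau>0$ and put
$$V_j(t,\theta)=\frac{\Lambda_j(\xi_j,\theta)\,\partial_t\xi_j}{2\pi i},\qquad\Psi(t,\omega,\theta)=\sum_{j=1}^\ell\frac{V_j(t,\theta)}{\xi_j(t,\theta)-\omega}.$$
The functions $\xi_j$ and $V_j$ are analytic and bounded for $|t|<2\tau$ and $\theta$ in a fixed complex neighbourhood of $\Theta$. Also $V_j=O(|t|)$. For $\theta\in\Theta$ and $|\arg(\pm t)|<\pi/4$ we have $|\Im\xi_j|\ge|t|/2$. Hence $\Psi$ is uniformly bounded in these two sectors for real $\omega$.

We claim that
$$E=R_+-\int_{-\tau}^{\tau}\Psi\,dt$$
is real-analytic on $(\mathbb R\cup\{\infty\})\times\Theta$. Away from the edges this is clear, since $R$ is nonsingular there and $\xi_j$ is non-real for real $t\ne0$.

Near the $j$th edge, move the path of integration for the $j$th term of $\Psi$ to the upper semicircle $|t|=\tau$. The new integral is jointly analytic in $(\omega,\theta)$. The pole at $t\approx-i(\omega-\omega_j)$ is crossed exactly when $\omega<\omega_j$, and it contributes $\Lambda_j(\omega,\theta)$. This cancels the last term of (9) and proves the claim.

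Expand $E$ in integer powers of $(\omega-i)/(\omega+i)$ and Chebyshev polynomials in $\theta$. The coefficients decay geometrically, so truncation gives a split function of degree $O(L)$ with error $\alpha$.

In the integral, discard $|t|<\alpha$ and apply Proposition A.1 on both sides of zero. With error $O(\alpha)$ we obtain a sum
$$\sum_lb_l\,\Psi(t_l,\omega,\theta) \tag{10}$$
of $O(L^2)$ terms, where $\alpha\le|t_l|\le\tau$ and $\sum b_l\le2\tau$. All poles of a given term lie in one halfplane, at distance at least $\alpha/2$ from the real axis.

*Case 2.* Replace $\xi_j(t_l,\cdot)$ and $V_j(t_l,\cdot)$ by Chebyshev truncations with error $\alpha^3$. These have degree $O(L)$. The poles stay in their halfplanes, and (10) changes by $O(\alpha)$. The sum is now split, of degree $O(L^3)$ and order $O(L^2)$.

*Case 3.* Write
$$\Psi(t_l,z,\theta)=\frac{U_l(z,\theta)}{\chi-it_l\,\partial_z\chi}.$$
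The denominator is already rational in $\theta$, of bounded degree. On $\mathbb R\times\Theta$ its modulus is $\gtrsim\alpha^\ell(1+|\omega|)^\ell$. The numerator has degree less than $\ell$ in $z$, with coefficients that are analytic and bounded on a fixed neighbourhood of $\Theta$.

Replace these coefficients by polynomials of degree $O(L)$ with error $\alpha^{\ell+1}$, which changes (10) by $O(\alpha)$. A sum of $O(L^2)$ fractions with denominators of degree $O(1)$ and numerators of degree $O(L)$ has degree $O(L^2)$.

Together with Proposition 5.1, this completes the proof of Theorem 2.1. ∎

### 5.3. Examples

#### 5.3.1. First example

Take
$$H=1-\frac{\theta}{s+1},\qquad R=\frac{2(\omega^2+1-\theta)}{1+\omega^2}.$$
On $\Theta=[2,3]$ the family is regular with $\chi=z^2+1-\theta$, so that $n(\alpha)\asymp L^2$. Algorithm 2 uses the stable denominators $s^2+2|t_l|s+\theta-1$.

On $\Theta=[0,2]$ these denominators lose stability. The family is passive for $\theta\le1$, so $n(\alpha)\asymp L^4$ by Proposition 2.1 and Theorem 2.1.

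#### 5.3.2. Second example

On $\Theta=[1,2]$ take
$$H=\frac{s^2+\frac12(1-\theta)s-\theta}{(s+1)^2},\qquad R=\frac{2(\omega^4-\theta)}{(1+\omega^2)^2}.$$
There is one violation band, and its edges $\pm\theta^{1/4}$ move analytically. However, $\chi=z^2-\sqrt\theta$ is not rational in $\theta$, so $n(\alpha)\asymp L^3$. The extra factor $L$ comes from the conjugate root $z=-i\theta^{1/4}$, which never approaches the frequency axis.

#### 5.3.3. Third example

Let $H_0(s)$ be any fixed Hurwitz stable non-passive system with $D+D^T>0$, such as either SISO example of [1]. Let $-\nu$ be its minimum dissipation. The shifted family $H_0+\theta I$ on $[0,\nu]$ is passive exactly for $\theta\ge\nu/2$, so $n(\alpha)\asymp L^4$. For a one-port impedance, a single variable series resistor thus already produces the worst case.

## 6. NEARNESS IN THE $H_2$ NORM

Passivation is often posed as minimization of the $H_2$ error [12], where $\|\Delta\|_{H_2}^2=\frac1{2\pi}\int\|\Delta(i\omega)\|_F^2\,d\omega$. Let $d(\theta)$ be the infimum of $\|G-H(\cdot,\theta)\|_{H_2}$ over stable passive rational $G$ of arbitrary order. Let $n_2(\alpha)$ be the least degree of a passive model with
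$$\|G(\cdot,\theta)-H(\cdot,\theta)\|_{H_2}\le d(\theta)+\alpha\qquad\forall\,\theta\in\Theta. \tag{11}$$

**Corollary 6.1.** *The bounds on $n(\alpha)$ in Theorem 2.1 hold for $n_2(\alpha)$, under the same hypotheses.*

*Proof.* Put $d_*^2=\frac1{4\pi}\int\|R_+-R\|_F^2\,d\omega$, which is bounded on $\Theta$. Let $G$ be passive with $G-H$ stable and strictly proper. Since $R_+$ is the Frobenius projection of $R$ onto a convex cone,
$$\|G-H\|_{H_2}^2=\frac1{4\pi}\int\|S-R\|_F^2\,d\omega\ \ge\ d_*^2+\frac1{4\pi}\int\|S-R_+\|_F^2\,d\omega. \tag{12}$$

For the upper bounds, take a model $G$ from Section 5 satisfying (1). In both algorithms its poles are bounded independently of $\alpha$. Put $\hat G=G-G(\infty,\theta)+D$. Its dissipation $\hat S$ is within $2\alpha$ of $R_+$, and $\hat S-R$ vanishes at infinity.

In the variable $x=1/\omega$ we have
$$\hat S-R=\frac{Q(x)}{\prod_{j=1}^m(1-z_jx)},\qquad\deg Q\le m=O(L^2),\quad Q(0)=0,\quad z_j=O(1).$$
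For $|x|\le c/m$, with a small fixed $c$, the denominator has modulus $\asymp1$ and $R=R_+$. Hence $\|Q\|_2\lesssim\alpha$ there, and Markov's inequality gives $\|Q(x)\|_2\lesssim\alpha m^3|x|$. It follows that
$$\|\hat S-R_+\|_2\lesssim\frac{\alpha L^6}{1+|\omega|}\qquad\forall\,\omega\in\mathbb R.$$

Also $\hat S\ge-2\alpha I$ everywhere, and $\hat S\ge0$ outside a fixed bounded frequency interval. Adding a fixed multiple of $\alpha I/(s+1)$ therefore makes $\hat G$ passive. Its degree has grown by at most a constant factor, and its $H_2$ distance from $H$ is at most $d_*+O(\alpha L^6)\le d_*+\sqrt\alpha$. With (12) this shows that $d=d_*$. Replacing $\alpha$ by $\alpha^2$ gives the upper bounds.

Conversely, (11), (12) and the Cauchy–Schwarz inequality imply (4) with $O(\sqrt\alpha)$ in place of $\alpha$. The lower bounds follow. ∎

## 7. CONCLUSION

We have shown that the root-exponential accuracy of global passive approximation does not in general extend to stable models that are rational in a parameter. Under the standing assumptions, the least degree is of order $\log^4(1/\alpha)$ for branching families, which include all families that are passive on a subinterval. For regular families it is of order $\log^2(1/\alpha)$ or $\log^3(1/\alpha)$, depending on the edge polynomial.

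For families that are neither regular nor branching we have only the general bounds $\log^2(1/\alpha)$ and $\log^4(1/\alpha)$. All bounds are asymptotic for a fixed family and concern a single rational formula valid on the whole parameter interval. They do not restrict methods which recompute the projection at each parameter value.

## APPENDIX

For completeness we prove the two classical devices used in Section 5.

**Proposition A.1.** *Let $\alpha\le a<b\le1/\alpha$. There is a quadrature rule on $[a,b]$ with $O(L^2)$ nodes and positive weights of sum $b-a$ whose error is at most $\alpha\sup|f|$ for every bounded analytic function $f$ on the sector $|\arg t|<\pi/4$, $0<|t|<2b$.*

*Proof.* Divide $[a,b]$ into $O(L)$ intervals $[u,v]$ with $v\le2u$. The disc of centre $(u+v)/2$ and radius $v-u$ lies in the sector. The $J$-point Gauss rule on $[u,v]$ integrates the Taylor polynomial of degree $2J-1$ exactly, so its error is at most $4^{1-J}(v-u)\sup|f|$. A value $J=O(L)$ suffices. ∎

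**Proposition A.2.** *Fix $K\ge1$ and $r_0>0$. Let $\Sigma\subset\mathbb C$ have at most $K$ points, and put*
$$r(x)=\min\bigl\{r_0,\ \max\{\alpha^K,\operatorname{dist}(x,\Sigma)\}\bigr\}.$$
*Suppose that a function $f$ on $\Theta$ extends analytically, with $|f|\le K$, to each disc $|\theta-x|<r(x)$, $x\in\Theta$. Then some rational function of degree $O(L^2)$, without poles on $\Theta$, approximates $f$ within $\alpha^K$ on $\Theta$. The constant depends only on $K$, $r_0$ and $\Theta$.*

*Proof.* The extensions agree on overlaps, since these are convex and meet $\Theta$ in an interval. Let $\Gamma$ consist of the graphs $x\pm ir(x)/2$, $x\in\Theta$, closed by two semicircles. Since $r$ is 1-Lipschitz,
$$\int_\Gamma\frac{|d\zeta|}{\operatorname{dist}(\zeta,\Theta)}\lesssim1+\int_\Theta\frac{dx}{r(x)}\lesssim L.$$
Cut $\Gamma$ successively into arcs, giving the arc that starts at $c$ the length $\operatorname{dist}(c,\Theta)/2$. Each full arc contributes at least $1/3$ to the integral, so there are $O(L)$ arcs.

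In Cauchy's formula for $f(\theta)$, use on each arc the expansion
$$\frac1{\zeta-\theta}=-\sum_{j\ge0}\frac{(\zeta-c)^j}{(\theta-c)^{j+1}},$$
whose ratio has modulus at most $1/2$ for $\theta\in\Theta$. Keeping $J$ terms gives degree $O(LJ)$ and error $O(L2^{-J})$. Again $J=O(L)$ suffices. ∎

## REFERENCES

[1] L. Knockaert, Global passive system approximation, arXiv:1209.5108 (2012).

[2] D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964) 11–14.

[3] A. A. Gonchar, Estimates of the growth of rational functions and some of their applications, Math. USSR-Sb. 1 (1967) 445–456.

[4] H. Stahl, Best uniform rational approximation of $|x|$ on $[-1,1]$, Russian Acad. Sci. Sb. Math. 76 (1993) 461–487.

[5] F. Ferranti, L. Knockaert, T. Dhaene, Guaranteed passive parameterized admittance-based macromodeling, IEEE Trans. Adv. Packag. 33 (2010) 623–629.

[6] S. Grivet-Talocia, A perturbation scheme for passivity verification and enforcement of parameterized macromodels, IEEE Trans. Compon. Packag. Manuf. Technol. 7 (2017) 1869–1881.

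[7] A. Zanco, S. Grivet-Talocia, T. Bradde, M. De Stefano, Enforcing passivity of parameterized LTI macromodels via Hamiltonian-driven multivariate adaptive sampling, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. 39 (2020) 225–238.

[8] N. Boullé, A. Herremans, D. Huybrechs, Multivariate rational approximation of functions with curves of singularities, arXiv:2312.13202 (2023).

[9] S. Boyd, V. Balakrishnan, P. Kabamba, A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems, Math. Control Signals Systems 2 (1989) 207–219.

[10] L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, Numer. Math. 147 (2021) 227–254.

[11] S. Lang, Introduction to Arakelov Theory, Springer, New York, 1988.

[12] J. Nicodemus, M. Voigt, S. Gugercin, B. Unger, KLAP: KYP lemma based low-rank approximation for $\mathcal H_2$-optimal passivation, arXiv:2501.05178 (2025).
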